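# Subpopulation-Weight Estimators for Augmented Priority Sketches with Known Total Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted sample can answer queries that were not known when the data was summarized. For exponential ranks and a known total weight, Cohen and Kaplan gave adjusted weights that add up to the total, have negative covariances, and improve on rank conditioning for every subpopulation. Exponential ranks, however, can be far less accurate than priority ranks.

We obtain these properties for a priority sketch of size $k\ge2$ that also keeps its threshold item and 20 auxiliary items. The sketch remains coordinated and mergeable. Given the total weight, the new adjusted weights are nonnegative, unbiased, and computable in $O(k)$ time. For every subpopulation $J$ of the set $I$, their variance is at most $v(J)(1-v(J)/v(I))$, where $v(J)$ is the variance of the standard priority estimator. A variant of expected size at most $k+20$ satisfies the same bound with the per-item variances of a variance-optimal sample of size $k$. If only the items of smallest priority rank are kept, then an unbiased estimator with an exact total needs $\Omega(\sqrt k)$ extra items, on some inputs, to have variance at most $v(J)$ for all $J$.

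## 1. Background

Let $(I,w)$ be a finite set of items with weights $w_i>0$ and total weight $W=w(I)$. A query selects a subpopulation $J\subseteq I$, such as the IP flows of one application, and asks for $w(J)=\sum_{i\in J}w_i$. A sketch retains a few items and gives them *adjusted weights* $a_i$. The other items have $a_i=0$, and we require $\mathsf E[a_i]=w_i$. The query is answered by $a(J)$.

A bottom-$k$ sketch gives the items independent random ranks and keeps the $k$ items of smallest rank. Exponential ranks give weighted sampling without replacement (WS). Ranks uniform on $[0,1/w_i]$ give priority sampling (PRI) [7, 10]. Sketches of different sets are *coordinated* when they use the same ranks. They are *mergeable* when the sketch of a union can be computed from the sketches of its parts.

Cohen and Kaplan [1, 2] study two estimators. Rank conditioning (RC) applies to any rank distribution and has zero covariances. Subset conditioning (SC), which coincides with Murthy's estimator [9], applies to WS sketches when $W$ is known. Their main result [1, Lemmas 19–21] is that SC has an exact total and negative covariances, and improves on WS RC for every subpopulation. The derivation depends on the exponential distribution, and they point out that a PRI estimator with negative covariances is missing [2].

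The choice of ranks matters. With $k$ items, PRI RC has a sum of per-item variances no larger than that of any scheme with $k-1$ items [13]. In contrast, on some inputs every WS estimator is worse than the optimum for $k$ items by a factor $\Omega(\log k)$, even with $(\ln k)/2$ extra items [4].

VarOpt sampling [4] has an optimal sum of per-item variances, an exact total, and nonpositive covariances. It is not a bottom-$k$ scheme, and Cohen, Kaplan and Sen [5] note that it is unclear how to coordinate it. Work on correlated sampling from the hypersimplex [3] concerns a different setting, in which the whole vector of inclusion probabilities is the input.

## 2. Summary

Fix an integer $k\ge2$ and put $q=20$. Let $S$ be the set of $k+1$ items with the smallest priority ranks. Let $z$ be the last of them and $\tau$ its rank. Thus $T=S\setminus\{z\}$ is the usual PRI sample, with threshold $\tau$. Put $O=I\setminus T$.

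Give every item $q$ further independent ranks, each exponential with parameter $w_i$. The **augmented PRI sketch** keeps $S$, $\tau$, and the item of $O$ with the least rank in each of the $q$ further assignments. Given the priority ranks, these auxiliary items are $q$ independent weighted draws from $O$. The sketch has at most $k+21$ items. A set with at most $k+1$ items is kept whole, with $a=w$.

Ranks are taken to be fully random functions of the items, so the sketches are coordinated. They are also mergeable. Indeed, the set $O$ of a union consists of the sets $O$ of the parts together with some items from their sets $T$, so its minima are among the retained items. The estimator needs $W$, which is additive over disjoint parts and must be supplied separately for overlapping ones.

Let $v_i$ be the variance of the PRI RC adjusted weight of $i$ for sample size $k$. The PRI RC variance on $J$ is then $v(J)$.

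**Theorem 1.** *Let $k\ge2$ and $|I|\ge k+2$. From the augmented PRI sketch and $W$, one can compute in $O(k)$ time nonnegative unbiased adjusted weights such that:*

1. *$a(I)=W$;*
2. *$\operatorname{cov}[a_i,a_j]<0$ for all $i\ne j$;*
3. *for all $y\in\mathbb R^I$,*
$$\operatorname{var}\Big[\sum_i y_ia_i\Big]\le\min_{\xi\in\mathbb R}\sum_i v_i(y_i-\xi)^2 .$$

*In particular, every $J\subseteq I$ satisfies*
$$\operatorname{var}[a(J)]\le\frac{v(J)\,v(I\setminus J)}{v(I)}\le\frac{w(J)\,w(I\setminus J)}{k-1}.\tag{1}$$

Now suppose $|I|>k$, let $\tau^*$ solve $\sum_i\min\{1,w_i\tau^*\}=k$, and put $v_i^*=w_i(1/\tau^*-w_i)_+$. These are the per-item variances of VarOpt with $k$ items.

**Theorem 2.** *There is a coordinated sketch of expected size at most $k+20$, which stores $W$ and is mergeable over disjoint sets, whose adjusted weights are nonnegative and unbiased, sum to $W$, have nonpositive covariances, and satisfy part 3 of Theorem 1 with $v^*$ in place of $v$.*

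The auxiliary items cannot be replaced by a constant number of further priority samples.

**Theorem 3.** *For every sufficiently large $k$ there is a weighted set with the following property. Let $a$ be any unbiased real-valued adjusted weights that satisfy $a(I)=W$ and vanish outside the $k+\lfloor\sqrt k/14\rfloor$ items of smallest priority rank. Then $\operatorname{var}[a(J)]>v(J)$ for some $J$. This holds even if $a$ depends on all weights and ranks and on additional randomness.*

**Relation to earlier work.** The bound (1) improves on PRI RC by the factor $1-v(J)/v(I)$ for each individual subpopulation. The per-item variances, covariances and exact total of VarOpt guarantee variance at most $\min\{v^*(J),v^*(I\setminus J)\}$. The guarantee of Theorem 2 is never larger, is half as large when the two terms are equal, and holds for a coordinated sketch.

Little room remains on average. For a uniformly random $m$-subset of an $n$-item set, taking $\xi=m/n$ bounds our average variance by $m(n-m)v(I)/n^2$. By [13, 14], this is at most the best average attainable with $k-1$ items. On the inputs of [4] mentioned above, with $k$ large, we therefore improve the average variance of WS SC by a factor $\Omega(\log k)$ at equal sketch size. We do not claim to beat the actual variance of WS SC or VarOpt on every subpopulation. The constant 20 is not optimized.

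The construction uses two classical ideas: the exchange identity behind Sampford sampling [12], and Des Raj's assignment of unseen weight to a fresh weighted draw [11]. The expression in part 3 has the form of Hájek's asymptotic variance for rejective sampling [8]. Here it is an upper bound on every input.

## 3. Detailed description

### 3.1 Preliminaries

We use the following facts about PRI RC [7], [6, Claims 3–5]. Its covariances are zero. If $s$ is the $k$th smallest rank in $I\setminus\{i\}$ and $r_{(k)}$ is the $k$th smallest rank in $I$, then
$$v_i=\mathsf E[w_i(1/s-w_i)_+]\le\frac{w_iW}{k-1},\qquad \mathsf E[1/r_{(k)}]\le\frac W{k-1}.\tag{2}$$

For $t>0$ put $p_i=\min\{1,w_it\}$ and $x_i=1-p_i$. An item is *light* if $w_it<1$ and *heavy* otherwise. Let $\ell$ be $k+1$ minus the number of heavy items, or zero if that difference is negative. For a given input, $\ell$ depends only on $t$.

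If $|V|=k+1$ and $m\in V$ is light, then
$$\Pr\{S=V,\ z=m,\ \tau\in dt\}=\prod_{i\in V}p_i\prod_{i\notin V}x_i\,\frac{dt}{t}.\tag{3}$$
For heavy $m$ the density is zero. When the product is positive, $V$ contains all heavy items and exactly $\ell$ light ones.

We will single out one item $i$, or two items $i,j$. Let $I'$ be the set of the other items, and let $t_0$ be the reciprocal of the largest singled-out weight. For $U\subseteq I'$ define
$$P(U)=\prod_{m\in U}p_m\prod_{n\in I'\setminus U}x_n,\qquad R(U)=\sum_{n\in I'\setminus U}p_n,$$
$$\langle f\rangle_h=\int_0^{t_0}\sum_{|U|=h}P(U)f(U,t)\,\frac{dt}t .$$
We call $h$ the *level*. The index $m$ ranges over $U$, and $n$ over $I'\setminus U$. We omit the arguments $U,t$ when they are clear, and write $\dot f=t\,\partial f/\partial t$.

If $P(U)>0$, then $R(U)=t\,w(I'\setminus U)$. Since $P(U)=O(t^h)$, brackets of bounded functions are finite for $h\ge1$.

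Let $\lambda(U)$ be the number of light items in $U$. Let $s_h$ be the $h$th smallest rank in $I'$, with $s_h=\infty$ for $h>|I'|$, and let $U_h$ be the first $h$ items of $I'$ in rank order. Functions are extended by zero to $t\ge t_0$.

**Lemma 4.**

(a) *(Shift.)* $\big\langle\sum_np_nf(U,n)\big\rangle_h=\big\langle\sum_mx_mf(U-m,m)\big\rangle_{h+1}$. *This also holds at each fixed $t$.*

(b) *(Exchange.) The weight $P(U)x_mp_n$ is invariant under $(U,m,n)\mapsto(U-m+n,n,m)$.*

(c) $\langle\lambda f\rangle_h=\mathsf E f(U_h,s_h)$ *and* $\langle f\rangle_h=\mathsf E\int_{s_h}^{s_{h+1}}f(U_h,t)\,dt/t$.

(d) *If $f$ is continuous and piecewise smooth in $t$, vanishes at $t_0$, and $f,\dot f$ are bounded, then*
$$\Big\langle\sum_{m\ \mathrm{light}}f(U-m)\Big\rangle_{k+1}=\langle\lambda f+\dot f\rangle_k .$$

*Proof.* Parts (a) and (b) follow from $P(U)p_n=P(U+n)x_n$. The first identity in (c) is the density (3), applied to the first $h$ items of $I'$. The second holds because $\Pr\{U_h=U,\ s_h\le t<s_{h+1}\}=P(U)$.

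By the same density, the left side of (d) is $\mathsf Ef(U_k,s_{k+1})$. Now take expectations in
$$f(U_k,s_{k+1})=f(U_k,s_k)+\int_{s_k}^{s_{k+1}}\dot f(U_k,t)\,\frac{dt}t.\qquad\square$$

### 3.2 Adjusted weights

For any set of items $U$ define
$$D=\sum_{m\in U}x_m,\qquad c=\frac1{D+q},\qquad \bar c=\frac1{D+q-1},$$
$$\sigma=\sum_{m\in U}x_m\,c(U-m),\qquad\rho=1-\sigma .$$
Write $c_m=c(U-m)$ and, for any item $j\notin U$, $c_{mj}=c(U-m+j)$. Since $0\le x_m\le1$,
$$c\le c_m\le\bar c,\qquad c_{mj}\le\bar c,\qquad c_{mj}-c=(x_m-x_j)\,c\,c_{mj},\tag{4}$$
$$D\bar c\le1,\qquad D\bar c^2\le c,\qquad D(\bar c^2-c^2)\le2\bar c^2,\qquad (q-1)\bar c\le\rho\le qc.\tag{5}$$

The RC estimator adds $x_i/\tau$ to the weight of each sampled item. We instead distribute the known unsampled weight, roughly in proportion to $x_i$, and reserve a fraction $\rho$ of it for the auxiliary items.

Evaluate everything at $t=\tau$, and let $N_i$ be the number of auxiliary draws equal to $i$. Put
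$$b_i=\begin{cases}w_i+x_i\,c(S-i)\,(W-w(S)),&i\in S,\\ \rho(S)\,w_i,&i\notin S,\end{cases}$$
$$a_i=b_i+\rho(S)\Big(\frac{N_i}{q}\,w(O)-w_i\mathbf 1\{i\in O\}\Big).\tag{6}$$
Items outside the sketch get $a_i=0$. Since $w(O)=W-w(T)$, the remaining adjusted weights take $O(k)$ arithmetic operations.

**Lemma 5.** *The weights (6) are nonnegative and unbiased, and $a(I)=W$.*

*Proof.* We have $0\le\rho\le1$ and $b_i\ge\rho w_i$, so $a_i\ge0$. Also
$$a(I)=b(I)=w(S)+(\sigma+\rho)(W-w(S))=W.$$
Given the priority ranks, the mean of $a_i$ is $b_i$. Single out $i$. If $\tau\ge t_0$, then $b_i=w_i$. Separating the cases $i\in S$ and $i\notin S$ in (3) gives
$$\mathsf E[b_i-w_i]=w_i\langle\ell x_i\,cR\rangle_k-w_i\langle\ell x_i\,\sigma\rangle_{k+1}.$$
This is zero by the shift identity. $\square$

### 3.3 Covariances

Single out two items $i\ne j$ and put
$$u=x_i+x_j,\qquad X=x_ix_j,\qquad Y=p_ix_j+p_jx_i,$$
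$$f_m=x_m(x_m+1-u),\qquad G=c^2\sum_mf_m .$$
Then $|x_i-x_j|\le Y\le1$, $u-1\le X$, $\dot X=-Y$, and $|f_m|\le2x_m$.

Let $B=\operatorname{cov}[b_i,b_j]/(w_iw_j)$. We first express $B$ using two adjacent levels, and then compare the levels.

**Lemma 6.** *There are functions $\theta$ and $e$, with $|\theta|\le1$ and $0\le e\le Y+2D\bar c$, such that*
$$B=\Big\langle\ell X\Big(\sum_m(f_m-x_m)c_m^2+\theta\bar c^2\Big)\Big\rangle_{k+1}-\big\langle\ell X(G+c^2e)\big\rangle_k.\tag{7}$$

*Proof.* The product $(b_i-w_i)(b_j-w_j)$ vanishes when $\tau\ge t_0$. According as $S$ contains two, one or none of $i,j$, equation (3) gives
$$\begin{aligned}B={}&\langle\ell XR^2c(U+i)c(U+j)\rangle_{k-1}\\&-\big\langle\ell Xc\,[(R+p_j)\sigma(U+i)+(R+p_i)\sigma(U+j)]\big\rangle_k+\langle\ell X\sigma^2\rangle_{k+1}.\end{aligned}$$

Shift the first and last terms to level $k$. Apart from the factor $\ell X$, their integrands become
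$$\sum_mx_m(R+p_m)c_{mi}c_{mj}\qquad\text{and}\qquad c\sum_np_n\sigma(U+n).$$
Substitute $\sigma(U+n)=x_nc+\sum_mx_mc_{mn}$, and likewise for $i$ and $j$. We obtain $B=\langle\ell X(A_1+A_2+A_3)\rangle_k$, where
$$\begin{aligned}A_1&=\sum_mx_m\big[p_mc_{mi}c_{mj}-p_jcc_{mi}-p_icc_{mj}\big]-c^2Y,\\A_2&=c^2\sum_np_n(x_n-u),\\A_3&=\sum_{m,n}x_mp_n\big[(c_{mi}-c)(c_{mj}-c)+c(c_{mn}-c)\big].\end{aligned}$$

By the last identity in (4), $A_1=-G-c^2e$ with
$$e=Y+\sum_mx_m(x_m-x_i)(x_m-x_j)(c_{mi}+c_{mj}-p_mc_{mi}c_{mj}).$$
The last factor lies in $[0,2\bar c]$, and
$$-Y/4\le-(x_i-x_j)^2/4\le(x_m-x_i)(x_m-x_j)\le1.\tag{8}$$
Since $D\bar c\le1$, the stated bounds on $e$ follow.

Shifting $A_2$ to level $k+1$ gives $\sum_mx_m(x_m-u)c_m^2=\sum_m(f_m-x_m)c_m^2$.

In $A_3$, averaging over the exchange replaces $c(c_{mn}-c)$ by $-\frac12(c_{mn}-c)^2$. By (4) and (8), the resulting square bracket lies in $[-\frac34c^2\bar c^2,\ c^2\bar c^2]$. The coefficient of each $p_n$ therefore has absolute value at most $Dc^2\bar c^2\le c^3$. After a shift to level $k+1$, the integrand has absolute value at most $D\bar c^3\le\bar c^2$. $\square$

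**Lemma 7.** *For $i\ne j$,*
$$0<-\frac{\operatorname{cov}[a_i,a_j]}{w_iw_j}\le\langle\ell X(D+32)\bar c^2\rangle_{k+1}+\langle Y(G+26c^2)\rangle_k.\tag{9}$$

*Proof.* For every $m'\in U$, (5) gives
$$\Big|\sum_mf_mc_m^2-G(U-m')\Big|\le2D(\bar c^2-c^2)+2\bar c^2\le6\bar c^2 .$$
At level $k+1$ we have $\lambda=\ell$. So in (7) we may replace $\ell\sum_m f_mc_m^2$ by $\sum_{m\ \mathrm{light}}G(U-m)$, with an error of at most $6\ell\bar c^2$.

At level $k$ we have $\lambda=\ell-1$. Apply Lemma 4(d) to $X(G+\alpha c^2)$, where $\alpha$ is a constant. For some $|\theta'|\le1$, the result is
$$\begin{aligned}B={}&\Big\langle X\Big(7\theta'\ell\bar c^2-\ell\sum_mx_mc_m^2-\alpha\sum_{m\ \mathrm{light}}c_m^2\Big)\Big\rangle_{k+1}\\&+\langle X\Delta-Y(G+\alpha c^2)\rangle_k ,\end{aligned}\tag{10}$$
where
$$\Delta=\dot G-G-\ell c^2e+\alpha c^2(\lambda+2\Pi c),\qquad\Pi=\sum_{m\ \mathrm{light}}p_m=\lambda-D .$$
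Here we used $\dot x_m=-p_m$ for light $m$, which gives $\dot c=\Pi c^2$. As $\dot u=u-2$, differentiation also gives
$$\dot G-G=c^2\Big[-\sum_mx_mp_m+2\Pi c\sum_mx_m^2+(1-u)\Pi(2Dc-1)\Big].$$
Thus $-2\Pi c^2\le\dot G-G\le3\Pi c^2$. At level $k$, the inequality $D\le\lambda=\ell-1$ implies $\ell D\bar c\le\lambda$. Hence $0\le\ell e\le3\lambda+Y$.

First take $\alpha=-3$. Then $\Delta\le3(\Pi-\lambda)c^2=-3Dc^2$. Moreover $-YG\le XDc^2$, because $u-1\le X$ and $0\le Y\le1$. So $X\Delta-YG\le0$, and (10) gives
$$B\le10\langle\ell X\bar c^2\rangle_{k+1}+3\langle Yc^2\rangle_k.\tag{11}$$

Next take $\alpha=5$. Then $\Delta\ge(-2\Pi-3\lambda-Y+5\lambda)c^2\ge-Yc^2$, and (10) gives
$$B\ge-\langle\ell X(D+12)\bar c^2\rangle_{k+1}-\langle Y(G+6c^2)\rangle_k.\tag{12}$$

It remains to account for the auxiliary draws. Given the priority ranks, the covariance of $a_i$ and $a_j$ is $-\rho(S)^2w_iw_j/q$ if $i,j\in O$, and zero otherwise. If $i,j\in O$, then either both are outside $S$, or one is $z$ and the other is outside $S$. Therefore
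$$\frac{\operatorname{cov}[a_i,a_j]}{w_iw_j}=B-\frac1q\Big(\langle\ell X\rho^2\rangle_{k+1}+\big\langle p_ix_j\rho(U+i)^2+p_jx_i\rho(U+j)^2\big\rangle_k\Big).$$
By (5), $19\bar c\le\rho\le20\bar c$, and both $\rho(U+i)$ and $\rho(U+j)$ lie in $[19c,20c]$. The subtracted term thus lies between $18\Lambda$ and $20\Lambda$, where
$$\Lambda=\langle\ell X\bar c^2\rangle_{k+1}+\langle Yc^2\rangle_k .$$
Since $|I'|\ge k$, we have $\Lambda>0$. Now (11) and (12) give (9). $\square$

### 3.4 Variance of a subpopulation

**Lemma 8.** *For all $y\in\mathbb R^I$, $\operatorname{var}[\sum_iy_ia_i]\le\sum_iv_iy_i^2$.*

*Proof.* Put $\psi=(D+32)\bar c^2$ and $\chi=1/(D+4)$. Since $(D+34)(D+4)\le(D+19)^2$,
$$\psi+2\bar c^2\le\chi,\qquad\bar c\le\chi\le\tfrac14.\tag{13}$$

*Reduction to single items.* The total is constant, so
$$\operatorname{var}\Big[\sum_iy_ia_i\Big]=-\sum_{\{i,j\}}\operatorname{cov}[a_i,a_j]\,(y_i-y_j)^2.\tag{14}$$
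By (3), the first term on the right of (9) is $\mathsf E[\mathbf 1\{i,j\notin S\}\psi(S)]$. The second is the expectation of $G(T)+26c(T)^2$ on the events $\{z=i,\ j\notin S\}$ and $\{z=j,\ i\notin S\}$.

On the first of these events,
$$G(T)+26c(T)^2\le\psi(S)+\eta_j,\qquad \eta_j=c(T)^2\sum_{m\in T}x_m(x_m-x_j),$$
because $c(T)\le\bar c(S)$ and $D(T)\le D(S)$. The second event is symmetric. Also $|\eta_j|\le\bar c(S)$.

We have $\sum_{\{i,j\}\subseteq O}w_iw_j(y_i-y_j)^2\le w(O)\sum_{i\in O}w_iy_i^2$. Hence (14) is at most
$$\mathsf E\Big[\psi(S)\,w(O)\sum_{i\in O}w_iy_i^2+w_z\sum_{j\notin S}w_j\eta_j(y_z-y_j)^2\Big].\tag{15}$$

Expand the last square. The term containing $y_z^2$ has nonpositive expectation. Indeed, singling out $i$ and averaging over the exchange,
$$\mathsf E\Big[\mathbf 1\{z=i\}\sum_{j\notin S}w_j\eta_j\Big]=\frac{w_i}2\Big\langle\sum_{m,n}x_mp_n(x_m-x_n)(c^2-c_{mn}^2)\Big\rangle_k\le0,$$
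where the sign follows from (4).

Let $M=\sum_{j\notin S}w_jy_j^2$, and evaluate $\bar c$ at $S$. By Cauchy–Schwarz and $w_z\tau\le1$, the other two terms of the square contribute at most
$$2w_z|y_z|\,\bar c\sqrt{w(O)M}+w_z\bar cM\le\frac{w_zy_z^2}{2\tau}+2\bar c^2w(O)M+\frac{\bar cM}\tau .$$

Now collect the coefficient of $y_i^2$, with $I'=I\setminus\{i\}$, and use (13).

- If $i\notin S$, then $\tau w(O)\le R(S)+2$. The coefficient is at most $(w_i/\tau)\,\chi(S)(R(S)+3)$.
- If $i=z$, then $\tau w(O)\le R(T)+1$. The coefficient is at most $(w_i/\tau)(\chi(T)R(T)+1)$.
- If $i\in T$, the coefficient is zero.

Put $g(t)=w_i(1/t-w_i)_+$. For $t<t_0$ we have $g=w_ix_i/t$ and $-\dot g=w_i/t$. By (3) and $p_i\le1$, expression (15) is at most $\sum_iC_iy_i^2$, where
$$C_i=\langle\ell g\,\chi(R+3)\rangle_{k+1}+\langle-\dot g\,(\chi R+1)\rangle_k .$$

*Comparison with RC.* Put $\varphi=D/(D+3)$, so that $\sum_mx_m\chi(U-m)\le\varphi$. Shift the two terms containing $R$. As $\ell\le\lambda$ at level $k+2$,
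$$C_i\le\langle\lambda g\varphi\rangle_{k+2}+\langle-\dot g\varphi\rangle_{k+1}+3\langle\lambda g\chi\rangle_{k+1}+\langle-\dot g\rangle_k .$$
By Lemma 4(c), the first two terms sum to
$$\mathsf E\Big[g(s_{k+2})\,\varphi(U_{k+2},s_{k+2})+\int_{s_{k+1}}^{s_{k+2}}(-g'(t))\,\varphi(U_{k+1},t)\,dt\Big].$$

Let $d=D(U_{k+1},s_{k+1})$. The value of $D$ is nonincreasing in $t$, and adding an item raises it by at most one. So every value of $\varphi$ in this expectation is at most $(d+1)/(d+4)$. Consequently
$$C_i\le\mathsf E\Big[g(s_{k+1})\Big(\frac{d+1}{d+4}+\frac3{d+4}\Big)\Big]+\mathsf E[g(s_k)-g(s_{k+1})]=\mathsf E\,g(s_k).$$
By (2), the right side is $v_i$. $\square$

*Proof of Theorem 1.* Lemmas 5 and 7 give nonnegativity, unbiasedness, and parts 1 and 2. Subtracting a constant from $y$ does not change the variance, so Lemma 8 gives part 3.

For the first inequality in (1), take $y=\mathbf 1_J$ and $\xi=v(J)/v(I)$. The second follows from (2), since $AA'/(A+A')$ is increasing in each of $A,A'>0$. $\square$

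### 3.5 Threshold sketches

*Proof of Theorem 2.* Let $S$ be the set of items with priority rank below $\tau^*$, so that $\mathsf E|S|=k$. Draw the $q$ auxiliary items from $O=I\setminus S$ and use (6) at $t=\tau^*$. If $O$ is empty, put $a=w$. Sets with at most $k$ items are kept whole, with threshold $\infty$.

The threshold of a disjoint union is no larger than that of either part. It is determined by the total weight and by the items that are heavy at that threshold, all of which the parts retain. The sample and the auxiliary items can then be merged as in Section 2.

Heavy items have $a_i=w_i$. For light items, replace each bracket by $\langle f\rangle=\sum_{U\subseteq I'}P(U)f(U,\tau^*)$, and replace $\ell$ by 1. The proofs of Lemmas 5 and 6 use only the shift and exchange identities at a fixed $t$, so both lemmas still hold.

By (5), $|\sum_mf_mc_m^2-G|\le4\bar c^2$, and $0\le e\le3$. Thus (7) gives
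$$-\langle X(D+8)\bar c^2\rangle\le B\le5\langle X\bar c^2\rangle .$$
The auxiliary draws subtract between $18\langle X\bar c^2\rangle$ and $20\langle X\bar c^2\rangle$. Hence
$$0\le-\operatorname{cov}[a_i,a_j]\le w_iw_j\,\mathsf E[\mathbf 1\{i,j\in O\}\chi(S)].$$
By (14), the variance of $\sum_i y_ia_i$ is at most $\mathsf E[\chi(S)w(O)\sum_{i\in O}w_iy_i^2]$. For light $i$, the coefficient of $y_i^2$ is at most
$$v_i^*\langle\chi(R+1)\rangle\le v_i^*\Big\langle\frac D{D+3}+\frac1{D+4}\Big\rangle\le v_i^*,$$
by one more shift. Subtracting a constant from $y$ completes the proof. $\square$

### 3.6 Plain PRI sketches

The hard input has many items whose weight is close to the reciprocal of the threshold, and a group of tiny items. The first group is estimated accurately, so an exact total forces an accurate estimate of the second. But the number of sampled tiny items fluctuates, and compensating for this raises their individual variances.

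*Proof of Theorem 3.* Put $d=\lfloor\sqrt k/14\rfloor$ and $\mu=18d$. Let $I=H\cup L$, where $H$ has $k-16d$ items of weight 1 and $L$ has $k^2$ items of weight $\mu/k^2$. Then $W=k+2d$. All limits are as $k\to\infty$.

All ranks in $H$ are at most 1. The number $Z$ of items in $L$ with rank at most 1 is binomial with mean $\mu$. By Chernoff's bound,
$$\Pr\{r_{(k)}>1\}=\Pr\{Z<16d\}\le e^{-d/9}=o(1/k).$$
Deleting an item cannot decrease the $k$th smallest rank, so (2) gives
$$v(H)\le k\,\mathsf E(1/r_{(k)}-1)_+\le k\Big(\frac W{k-1}-1+\Pr\{r_{(k)}>1\}\Big)=(2+o(1))d,$$
$$v(L)\le\frac{\mu W}{k-1}=\mu+\frac9{49}+o(1).\tag{16}$$

Consider the $k+d$ items of smallest rank. If their ranks are all at most 1, then at most $Z$ of them lie in $L$. Otherwise they include all of $H$, and exactly $17d$ lie in $L$. So at most $Z^*=\max\{Z,17d\}$ items of $L$ have nonzero adjusted weight. By Chernoff's bound, $\mathsf E[Z^*-Z]\le17d\,e^{-d/36}=o(1)$.

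Suppose that $\operatorname{var}[a(J)]\le v(J)$ for every $J$. Let $A=a(L)=W-a(H)$. Then $\mathsf EA=\mu$ and
$$\mathsf E|A-\mu|\le\sqrt{v(H)}\le(1/3+o(1))\sqrt\mu .$$
The variable $(Z-\mu)/\sqrt\mu$ has second moment at most 1 and converges in distribution to a standard normal. Hence $\mathsf E|Z-\mu|=(\sqrt{2/\pi}+o(1))\sqrt\mu$. By the triangle inequality, $\mathsf E|A-Z^*|\ge0.46\sqrt\mu$ for large $k$.

Two applications of Cauchy–Schwarz give
$$\begin{aligned}\mathsf E\sum_{i\in L}a_i^2&\ge\mathsf E\frac{A^2}{Z^*}=2\mu-\mathsf EZ^*+\mathsf E\frac{(A-Z^*)^2}{Z^*}\\&\ge2\mu-\mathsf EZ^*+\frac{(\mathsf E|A-Z^*|)^2}{\mathsf EZ^*}\ge\mu+0.21-o(1).\end{aligned}$$
Now $\sum_{i\in L}w_i^2=\mu^2/k^2=o(1)$ and $9/49<0.19$. By (16), $\sum_{i\in L}\operatorname{var}[a_i]>v(L)$ for large $k$. This contradicts the assumed bound for singletons. $\square$

## References cited

1. E. Cohen and H. Kaplan. Systems, devices, and/or methods for determining dataset estimators. US Patent 8,140,539 B1, 2012.
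2. E. Cohen and H. Kaplan. Sketch-based estimation of subpopulation-weight. arXiv:0802.3448, 2008.
3. T. Cesari and R. Colomboni. Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990, 2026.
4. E. Cohen, N. Duffield, H. Kaplan, C. Lund and M. Thorup. Stream sampling for variance-optimal estimation of subset sums. SODA 2009; arXiv:0803.0473.
5. E. Cohen, H. Kaplan and S. Sen. Coordinated weighted sampling for estimating aggregates over multiple weight assignments. arXiv:0906.4560, 2009.
6. M. Daliri, J. Freire, C. Musco, A. Santos and H. Zhang. Simple analysis of priority sampling. arXiv:2308.05907, 2023.
7. N. Duffield, C. Lund and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM* 54(6), 2007.
8. J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.* 35, 1964.
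9. M. N. Murthy. Ordered and unordered estimators in sampling without replacement. *Sankhyā* 18, 1957.
10. E. Ohlsson. Sequential Poisson sampling. *J. Official Statistics* 14(2), 1998.
11. Des Raj. Some estimators in sampling with varying probabilities without replacement. *J. Amer. Statist. Assoc.* 51, 1956.
12. M. R. Sampford. On sampling without replacement with unequal probabilities of selection. *Biometrika* 54, 1967.
13. M. Szegedy. The DLT priority sampling is essentially optimal. STOC 2006.
14. M. Szegedy and M. Thorup. On the variance of subset sum estimation. ESA 2007; arXiv:cs/0702029.
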